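# OPTIMAL DETERMINISTIC AND RANDOMIZED RADIUS FOR LOCATING A ZERO OF AN ENTIRE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be an entire function of one complex variable which satisfies a known growth bound of order $\rho$ about a simple zero lying within distance $\Gamma$ of the starting point. We determine how large $\Gamma$ may be if $n$ values of $F$ and of its consecutive derivatives are to locate, to fixed accuracy, some zero within distance $2\Gamma$. For deterministic algorithms the optimal radius is of order $n^{1/\min(\rho,2)}$. For randomized algorithms it is $e^{\Theta(n)}$. For real equations and for finite systems it is at most polynomial in $n$, even with randomization.

We also construct a stationary iteration, carrying a point and a step size, which converges to a zero from almost every starting point for every entire function of order at most $\rho$ that has a zero. Its number of evaluations per step depends only on $\rho$.

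## 1. INTRODUCTION

We study how much information about an analytic function is needed to find a zero which is far from the starting point. Traub and Woźniakowski [76] considered the interpolatory iteration $I_n$, which moves to a zero of the Taylor polynomial of degree $n-1$. For entire operators of growth order $\rho$ they proved that its radius of convergence is at least of order $n^{1/\rho}$, and they showed this to be sharp for $\rho=1$ and odd $n$. Their sharpness results concern $I_n$ alone. We ask what can be achieved when the algorithm and the points of evaluation are free.

In Section 2 we show that, for one complex equation, global convergence from almost every starting point does not require $n\to\infty$. A fixed number of evaluations per step suffices for all entire functions of order at most $\rho$ which have a zero.

In Section 3 we count all evaluations. We assume a known growth bound about a simple zero within distance $\Gamma$, and ask for an approximation to some zero within distance $2\Gamma$. The optimal deterministic radius for $n$ evaluations is of order $n^{1/\min(\rho,2)}$. Thus $n^{1/\rho}$ is the best deterministic order exactly when $\rho\le2$. Our main result is that the optimal randomized radius is exponential in $n$. No assumption is made on the multiplicity or separation of the other zeros. A similar gap holds for bounded analytic functions in a disk.

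In Section 4 we show that the exponential radius is peculiar to one complex equation. It is impossible for real equations and for finite systems.

Our constants are large, and we make no claim of practical efficiency.

## 2. THE RESIDUAL ITERATION

We consider the equation

$$F(z)=0, \tag{2.1}$$

where $F$ is an analytic function of one complex variable.

Wasilkowski [80] proved that no stationary iteration using linear information is globally convergent for the class of all analytic functions with simple zeros. For polynomials of degree at least four, McMullen [87] excluded generally convergent rational iterations, while Shub and Smale [86] obtained generally convergent iterations by allowing complex conjugation. Entire functions present a further difficulty, since a method which decreases $|F|$ may run off to infinity. Newton iteration does so for $ze^z$ from every real starting point below $-1$. Our iteration does not try to decrease $|F|$. It looks for a place where $F'/F$ fails to be analytic.

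Fix $\rho>0$ and put

$$\kappa=\lceil2\rho\rceil+7,\qquad m=2\kappa,\qquad S=\{s\in\mathbb Z[i]:|s|_\infty\le2m\},$$

where $|s|_\infty=\max(|\operatorname{Re}s|,|\operatorname{Im}s|)$. Note that $|s|\le3m$ on $S$. For an arbitrary function $g$, a point $x$ and $h>0$, define

$$E(x,h)=\min_{\deg p<m}\Big(\sum_{s\in S}|g(x+hs)-p(x+hs)|^2\Big)^{1/2},\qquad W(x,h)=h^{-\kappa}E(x,h), \tag{2.2}$$

where $p$ is a complex polynomial. An $m$th difference annihilates $p$, so

$$E(x,h)\ge2^{-m}\Big|\sum_{j=0}^m(-1)^j\binom mj g(x+jh)\Big|. \tag{2.3}$$

If $g$ is analytic and bounded by $B$ in $|z-x|<r$, and $6mh\le r$, then Taylor's formula gives

$$E(x,h)\le CB(h/r)^m. \tag{2.4}$$

Here and below $C$ and $c$ denote positive constants which may change from line to line.

Let $K$ be a power of two, $K^2=2^l$. The *successors* of $(x,h)$ are the pairs

$$\Big(x+\frac{hu}K,\ \frac{2^jh}K\Big),\qquad 0\le j\le l,\quad u\in2^j\mathbb Z[i],\quad |u|_\infty<K^2. \tag{2.5}$$

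They include $(x,h)$ and $(x,h/2)$. The number of successors, and the number of values of $g$ needed to compute $W$ for all of them, are at most $n_0=CK^4$, where $C$ depends only on $m$.

**Lemma 2.1**

If $K$ is sufficiently large, depending only on $m$, then for every function $g$ every pair $(x,h)$ has a successor $(x',h')$ with

$$W(x',h')\ge4n_0\,W(x,h). \tag{2.6}$$

**Proof**

We may take $x=0$ and $h=K$. By homogeneity it suffices to assume that $E(u,2^j)\le2^{j\kappa}$ for all $u,j$ in (2.5) and to prove $W(0,K)\le1/(4n_0)$. Constants in this proof depend only on $m$. Let $p_{u,j}$ be the minimizing polynomial for $(u,2^j)$. After subtracting $p_{0,l}$ from $g$ we have $p_{0,l}=0$.

Let $v\in\mathbb Z[i]$, $|v|_\infty<K^2$. Obtain $u_j$ by rounding both coordinates of $v$ towards zero to multiples of $2^j$. Then $u_0=v$, $u_l=0$ and $|u_j-u_{j+1}|_\infty\le2^j$. The $m$ points $u_{j+1}+2^{j+1}a$, $0\le a<m$, belong to both $u_j+2^jS$ and $u_{j+1}+2^{j+1}S$. Lagrange interpolation at these points gives

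$$|p_{u_j,j}(z)-p_{u_{j+1},j+1}(z)|\le C2^{j\kappa}\qquad\text{for }|z-v|\le2.$$

Summing over $j$ we get $|p_{v,0}(z)|\le CK^{2\kappa}$ for $|z-v|\le2$. In the same way, $|p_{v,0}-p_{v',0}|\le C$ on this disk when $|v-v'|_\infty\le1$.

Fix a smooth function $\chi$, supported in $|z|_\infty<1$, whose translates by $\mathbb Z[i]$ sum to one. In the disk $|z|\le K^2/2$ put

$$U(z)=\sum_v\chi(z-v)\,p_{v,0}(z).$$

Then $|U|\le CK^{2\kappa}$, and $|U-g|\le1$ at lattice points. Since $\sum_v\bar\partial\chi(z-v)=0$, the estimate for neighbouring polynomials gives $|\bar\partial U|\le C$.

By the Cauchy–Pompeiu formula there is a function $f$, analytic in $|z|<K^2/2$, with $|U-f|\le CK^2$. Thus $|f|\le CK^{2\kappa}$. For $K\ge12m$ we apply (2.4) to $f$ and obtain

$$E(0,K)\le CK^2+CK^{2\kappa}K^{-m}\le CK^2.$$

Hence $W(0,K)\le CK^{2-\kappa}\le CK^{-5}$, which is below $1/(4n_0)$ for large $K$. ■

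**Remark 2.1**

Comparing polynomial approximations on different scales is the method of Campanato [64], and correcting a glued function by a Cauchy transform is classical. What matters here is that only finitely many values are involved and that $g$ need not even be continuous. ■

We fix such a $K$ and define the *residual iteration* for $g$ as follows:

(i) compute $W$ for all successors of $(x_k,h_k)$;

(ii) let $(x_{k+1},h_{k+1})$ be a successor with the largest $W$, ties being broken by a fixed order in which $(x_k,h_k/2)$ comes first.

Writing $W_k=W(x_k,h_k)$ we have

$$W_{k+1}\ge4n_0W_k,\qquad h_{k+1}\ge h_k/K, \tag{2.7}$$

and all points used in this step lie within $Ch_k$ of $x_k$. Throughout the paper, an algorithm which happens to evaluate $F$ at a zero stops and returns that point.

We need a classical estimate of the logarithmic derivative. For $\frac12\le\theta<1$ put $\theta_j=\theta+j(1-\theta)/4$.

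**Lemma 2.2**

Let $F\not\equiv0$ be analytic in the unit disk and let

$$\sup_{|z|<1}|F(z)|\le e^L\max_{|z|\le\theta}|F(z)|,\qquad L\ge2. \tag{2.8}$$

Let $\alpha_1,\dots,\alpha_J$ be its zeros in $|z|\le\theta_3$, repeated by multiplicity and ordered by increasing modulus. Then $J\le CL$ and

$$\frac{F'(z)}{F(z)}=\sum_{k=1}^J\frac1{z-\alpha_k}+a(z), \tag{2.9}$$

where $a$ is analytic and $|a|\le CL$ in $|z|\le\theta_2$. The constants depend only on $\theta$.

**Proof**

Normalize $\sup|F|=1$, and choose $|z_*|\le\theta$ with $|F(z_*)|\ge e^{-L}$. Let $b$ be the Blaschke product with zeros $\alpha_k$. Then $|F|\le|b|$ and $|b(z_*)|\le(1-c)^J$, so $J\le CL$.

The function $-\log|F/b|$ is non-negative and harmonic in $|z|<\theta_3$, and it is at most $L$ at $z_*$. By Harnack's inequality its gradient is at most $CL$ in $|z|\le\theta_2$. In that disk $b'/b$ differs from the sum in (2.9) by at most $CJ$. ■

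**Theorem 2.1**

Let $F\not\equiv0$ be an entire function of order at most $\rho$ which has a zero, and let $h_0>0$. For almost every $x_0\in\mathbb C$ the residual iteration for $g=F'/F$ either stops at a zero, or converges to a zero $\zeta$ of $F$ with

$$|x_k-\zeta|=O(2^{-k/\kappa}).$$

**Proof**

Constants may now depend on $F$, $x_0$ and $h_0$. Apply Lemma 2.2 to $F(2rz)$ with $\theta=\frac12$ and $L=Cr^{\rho+1/2}$. It shows that the area integral of $|g|$ over $|z|\le r$ is at most $Cr^{\rho+3/2}$ for $r\ge1$. Hence

$$H(z)=|g(z)|(1+|z|)^{-\rho-2}$$

is integrable over the plane.

Whatever choices the iteration makes, the points used at step $k$ lie in $x_0+Y_k$, where $Y_k$ is independent of $x_0$ and has at most $n_0^{k+1}$ elements. The set of $x_0$ for which $H>(2n_0)^k$ somewhere on $x_0+Y_k$ has measure at most $n_02^{-k}\int H$. By the Borel–Cantelli lemma, for almost every $x_0$ and all large $k$,

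$$E(x_k,h_k)\le C(2n_0)^k(1+|x_k|+h_k)^{\rho+2}. \tag{2.10}$$

Fix such an $x_0$ and suppose that the iteration does not stop.

Some $W_k$ is positive. Otherwise the rule for ties gives $(x_k,h_k)=(x_0,2^{-k}h_0)$. By (2.3) the analytic function

$$t\mapsto\sum_j(-1)^j\binom mjg(x_0+jt)$$

then vanishes identically near $t=0$. Since $\sum_j(-1)^j\binom mjj^r\ne0$ for every integer $r\ge m$, the function $g$ is a polynomial. This is impossible because $F$ has a zero.

Thus $W_k\ge c(4n_0)^k$ for large $k$. From (2.10) and $\kappa\ge\rho+2$ we get $h_k\le C2^{-k/\kappa}(1+|x_k|+h_k)$. For large $k$ this yields

$$h_k\le C2^{-k/\kappa}(1+|x_k|).$$

Since $|x_{k+1}-x_k|\le Ch_k$, the sequence $x_k$ is bounded and converges at the stated rate to a point $\zeta$. If $F(\zeta)\ne0$, then (2.4) gives $W_k\le Ch_k^{m-\kappa}\to0$, a contradiction. ■

**Remark 2.2**

The rate in Theorem 2.1 is independent of $F$, but the constant is not. The initial value of $W$ may be extremely small. In the next section we show that this is the obstacle for deterministic algorithms and that a random choice removes it. ■

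## 3. OPTIMAL RADIUS FOR ONE COMPLEX EQUATION

**Definition 3.1**

A *deterministic algorithm with $n$ evaluations* chooses nodes $z_1,\dots,z_n$ one after another. At a node which has been used $j$ times before, it receives the value of $F^{(j)}$. It then returns a point $x$. Each node, and the point $x$, is a measurable function of the preceding answers. A *randomized algorithm* also depends, measurably, on a random variable independent of $F$. ■

The standard information used by $I_n$ is the case $z_1=\dots=z_n$. We treat two classes of problems:

(i) $F$ is analytic and bounded in a disk;

(ii) $F$ is entire.

### Case (i)

Let $\mathcal A(\theta,L)$ be the class of functions which satisfy the hypotheses of Lemma 2.2 and have a zero in $|z|\le\theta$. An output is *correct* if it lies within $\epsilon$ of a zero of $F$, where $0<\epsilon\le\frac18$. Constants depend only on $\theta$.

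The zeros may be so numerous that no circle is well separated from them. However, for most circles the nearby zeros are few *in comparison with the zeros inside*. This is the content of the next lemma.

Choose $t$ uniformly in $[\log\theta,\log\theta_1]$ and then $v$ uniformly on the circle $|v|=e^t$. Put

$$\varphi(z)=\frac1{1-(z/v)^q}. \tag{3.1}$$

Let $\nu$ be the number of zeros in $|z|<|v|$. Almost surely $\nu\ge1$.

**Lemma 3.1**

If $F\in\mathcal A(\theta,L)$ and the integer $q$ is at least $C\log L$, then with probability at least $\frac34$

$$\Big|\sum_{k=1}^J\varphi(\alpha_k)\Big|\ge\frac{2\nu}3,\qquad\sum_{k=1}^J|\varphi(\alpha_k)|\le\frac{4\nu}3. \tag{3.2}$$

**Proof**

Let $e_k=|\varphi(\alpha_k)-1|$ for $k\le\nu$ and $e_k=|\varphi(\alpha_k)|$ for $k>\nu$. It suffices to obtain $\sum e_k\le\nu/3$. Zeros at the origin have $e_k=0$.

For each of the other zeros place a mass $1/k$ at $t_k=\log|\alpha_k|$. The total mass is at most $1+\log J$. By the Hardy–Littlewood maximal inequality there is $\lambda=C\log L$ such that, with probability at least $\frac78$, every closed interval $I$ with endpoint $t$ has mass at most $\lambda|I|$. Fix such a $t$.

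Write $j=k-\nu$ for $k>\nu$ and $j=\nu+1-k$ for $k\le\nu$. Summing the masses between $t$ and $t_k$ gives

$$\lambda|t-t_k|\ge\log\Big(1+\frac j{\nu+1}\Big).$$

Now $e_k=|w/(1-w)|$, where $|w|=e^{-q|t-t_k|}$ and $\arg w$ is uniformly distributed. By Parseval's identity the mean of $e_k$ is at most $(|w|^{-2}-1)^{-1/2}$. With $A=q/\lambda$, the mean of $\sum e_k$ is therefore at most

$$2\sum_{j\ge1}\Big(\Big(1+\frac j{\nu+1}\Big)^{2A}-1\Big)^{-1/2}\le2(\nu+1)\int_0^\infty\frac{ds}{\sqrt{(1+s)^{2A}-1}}.$$

The integral tends to zero as $A\to\infty$. If $A$ exceeds an absolute constant, the mean is at most $\nu/24$. By Markov's inequality $\sum e_k>\nu/3$ then has conditional probability at most $\frac18$. ■

**Theorem 3.1**

There is a randomized algorithm with at most $C\log(L/\epsilon)$ evaluations which, for every $F\in\mathcal A(\theta,L)$, either returns a correct output or reports failure. It reports failure with probability at most $\frac14$.

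**Proof**

We use the residual iteration of Section 2 with, say, $\rho=1$. Let $g=F'/F$, and let $d(z)$ be the distance from $z$ to $\{\alpha_1,\dots,\alpha_J\}$. By Lemma 2.2,

$$|g(z)|\le C_1L/\epsilon\qquad\text{if }|z|\le\theta_2,\ d(z)\ge\epsilon/2. \tag{3.3}$$

Let $q=\lceil C_2\log(L/\epsilon)\rceil$, where $C_2$ is chosen last. Draw $v$ and evaluate $g$ at the roots $\zeta_1,\dots,\zeta_q$ of $z^q=v^q$. If some $|g(\zeta_j)|$ exceeds $C_1L/\epsilon$, return $\zeta_j$, which is correct by (3.3).

Otherwise let $p$ be the polynomial of degree less than $q$ which interpolates $g$ at the $\zeta_j$. Define

$$G(z)=\begin{cases}\varphi(z)\,(g(z)-p(z)),&|z|\le\theta_2,\\-\varphi(z)\,p(z),&|z|>\theta_2.\end{cases} \tag{3.4}$$

One value of $G$ costs at most two evaluations. We shall use $G$ only on a fixed countable set, which almost surely contains no $\zeta_j$. In the exceptional event we report failure.

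*Approximation of $G$.* Put $\gamma=\theta_1/\theta_2<1$ and

$$R(z)=\sum_{k=1}^J\frac{\varphi(\alpha_k)}{z-\alpha_k}.$$

We claim that

$$|G(z)-R(z)|\le\eta:=CLq\gamma^q/\epsilon\qquad\text{if }d(z)\ge\epsilon/2. \tag{3.5}$$

Formula (3.4) is linear in $g$, so we treat the terms of (2.9) separately. We may assume $\gamma^q\le\frac12$, and then $|\varphi(z)|\le2(\theta_1/|z|)^q$ for $|z|\ge\theta_2$.

For the term $1/(z-\alpha)$ the interpolation error is

$$\frac{z^q-v^q}{(\alpha^q-v^q)(z-\alpha)}.$$

Its contribution to $G$ is therefore $\varphi(\alpha)/(z-\alpha)$ in $|z|\le\theta_2$ and $(\varphi(\alpha)-\varphi(z))/(z-\alpha)$ outside. These terms contribute at most $CL\gamma^q/\epsilon$ to (3.5).

The Taylor coefficients of $a$ satisfy $|a_j|\le CL\theta_2^{-j}$. The coefficients $\sum_{r\ge0}a_{j+rq}v^{rq}$ of its interpolating polynomial $p_a$ satisfy a bound of the same form. Hence $|\varphi p_a|\le CLq\gamma^q$ for $|z|\ge\theta_2$. The function $\varphi\,(a-p_a)$ is analytic in $|z|\le\theta_2$, and the maximum principle gives it the same bound there. This proves (3.5). We shall have $\eta\le1$.

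*Behaviour away from the zeros.* Suppose $d(x)>\epsilon$. Some circle about $x$, with radius between $\epsilon/4$ and $\epsilon/2$, has distance at least $\epsilon/(16q)$ from every $\zeta_j$. We have the partial fraction expansions

$$\varphi(z)=-\frac1q\sum_j\frac{\zeta_j}{z-\zeta_j},\qquad\varphi(z)p(z)=-\frac1q\sum_j\frac{\zeta_j\,g(\zeta_j)}{z-\zeta_j}.$$

They show that $|G|\le B-2$ on this circle, where $B=32C_1Lq/\epsilon^2+2$. By (3.5) and the maximum principle for $R$, both $|R|$ and $|G|$ are at most $B$ in $|z-x|\le\epsilon/4$. Let $W$ be formed with $G$. From (2.4) and (3.5),

$$W(x,h)\le C\,(B\epsilon^{-m}h^\kappa+\eta h^{-\kappa})\qquad\text{if }d(x)>\epsilon,\ 24mh\le\epsilon. \tag{3.6}$$

*The starting pair.* Suppose that (3.2) holds. For $|z|\ge2$,

$$R(z)=z^{-1}\sum_k\varphi(\alpha_k)+O(\nu|z|^{-2}).$$

The $m$th difference of $1,\frac12,\dots,\frac1{m+1}$ has modulus $1/(m+1)$. For real $b\ge2$, (2.3) and (3.5) give

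$$2^mE(b,b)\ge\frac{2\nu}{3(m+1)b}-\frac{C\nu}{b^2}-2^m\eta.$$

Fix a sufficiently large constant $b$. Once $\eta$ is below a constant, we have $W(b,b)\ge c_0$ for a constant $c_0>0$.

*The algorithm.* Define $h_*$ by $h_*^\kappa=c\epsilon^m/B$. Take $c$ so small that $24mh_*\le\epsilon$ and that the first term in (3.6) is at most $c_0/3$ for $h\le h_*$. Since

$$\eta h_*^{-\kappa}\le CL^2q^2\gamma^q\epsilon^{-m-3},$$

we can choose $C_2$ so that the second term is at most $c_0/3$ for $h\ge h_*/K$. We also take $C_2$ large enough for Lemma 3.1 and for the earlier conditions on $\eta$ and $\gamma^q$.

If $W(b,b)<c_0$, report failure. By Lemma 3.1 this has probability at most $\frac14$. Otherwise run the residual iteration for $G$ from $(b,b)$, with two stopping rules.

(a) If a point $z$ with $|G(z)|>B$ is met, return $z$.

(b) At the first $k$ with $h_k\le h_*$, return $x_k$.

In case (a) we have shown that $d(z)\le\epsilon$. In case (b) we have $h_*/K\le h_k\le h_*$ and $W_k\ge c_0$, so $d(x_k)\le\epsilon$ by (3.6). Neither conclusion uses (3.2).

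Until the algorithm stops, $c_04^k\le W_k\le CBh_*^{-\kappa}$. Hence it performs at most $C\log(L/\epsilon)$ steps, each with at most $2n_0$ evaluations. ■

**Remark 3.1**

The use of $F'/F$ on a circle goes back to Delves and Lyness [67]. For the rational filter (3.1) see Austin, Kravanja and Trefethen [14].

The closest earlier complexity results known to us concern polynomials given by an evaluation oracle. Louis and Vempala [16] find the largest zero of a real-rooted polynomial of degree $d$ with $O(\log d\,\log(1/\epsilon))$ evaluations. Pan [22], [23] estimates root radii and locates complex zeros, using discretized Cauchy integrals and randomization. The bounds of Pan [23] for the zeros in a disk assume that the disk is isolated from the other zeros, and they grow with the number of zeros inside it. Theorem 3.1 finds one zero with no isolation, at a cost logarithmic in the possible number of zeros. ■

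**Remark 3.2**

Let $T(z)$ be an analytic $N\times N$ matrix function with $\|T\|\le1$ in the unit disk and $\|T(0)^{-1}\|\le e^\ell$, $\ell\ge2$. Suppose that $T$ is singular somewhere in $|z|\le\theta$. Then $\det T\in\mathcal A(\theta,N\ell)$. Thus $C\log(N\ell/\epsilon)$ values of $\operatorname{tr}(T^{-1}T')$ locate an eigenvalue of this nonlinear problem with probability at least $\frac34$. ■

We now show that Theorem 3.1 is sharp in $L$ and that randomization is necessary. The next lemma hides one zero behind a high power of a random polynomial.

**Lemma 3.2**

There is an absolute constant $C_0$ with the following property. For every $n\ge1$ there is a random polynomial $F$, of degree at most $C_0^n$, such that:

(a) $F$ has exactly one zero $\alpha$ in $|z|<3$, this zero is simple, and $|\alpha|\le1$;

(b) every algorithm with $n$ evaluations, at arbitrary points of $\mathbb C$, returns a point within $\frac14$ of $\alpha$ with probability at most $\frac12$.

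**Proof**

Let $s=100n$. Choose independently and uniformly a point $\alpha$ of the unit disk, a root $\beta$ of $z^s=3^s$, and a polynomial $Q$ from the polydisk

$$\mathcal Q=\Big\{1+\sum_{j<n}\xi_jz^j:\ |\xi_j|\le6^{-j-1}\Big\}.$$

Then $|Q-1|\le\frac12$ in $|z|\le4$. For an integer $k\ge2$, to be chosen below, put

$$F_0=(z^s-3^s)\,Q^k,\qquad F=\frac{z-\alpha}{z-\beta}\,F_0.$$

Property (a) is clear. By Fubini's theorem it suffices to prove (b) for deterministic algorithms.

Run the algorithm on $F_0$. Its nodes $z_1,\dots,z_n$ and its output $x$ are independent of $\alpha$ and $\beta$. Let $\delta_j$ be the distance from $z_j$ to the segment $[\alpha,\beta]$.

With probability at least $0.99$ no node is within $1/s$ of $\beta$. On this event the contribution to the mean of $\log^+(1/|z_j-\beta|)$ is bounded, since a disk of radius $r\ge1/s$ contains at most $Crs$ of the roots. Also $\delta_j\ge|z_j-\beta|\,|\sin\vartheta_j|$, where the angle $\vartheta_j$ between $\alpha-\beta$ and $z_j-\beta$ has a bounded density for given $Q$ and $\beta$. By Markov's inequality,

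$$\sum_j\log^+(1/\delta_j)\le Cn \tag{3.7}$$

with probability at least $0.98$.

Call $(\alpha,\beta,Q)$ *good* if (3.7) holds, $|x-\alpha|>\frac14$, and $|\xi_j|\le(1-\frac1{100n})6^{-j-1}$ for all $j$. This has probability at least $1-0.02-\frac1{16}-0.02>0.89$.

Let $\psi=((z-\beta)/(z-\alpha))^{1/k}$ be the branch which is analytic off $[\alpha,\beta]$ and equals one at infinity. Cauchy's formula, applied to the jump across the segment, gives

$$\psi(z)=1+\int_{[\alpha,\beta]}\frac{d\mu(\zeta)}{z-\zeta},\qquad\|\mu\|=|\alpha-\beta|\,\frac{\sin(\pi/k)}\pi\int_0^1\Big(\frac{1-t}t\Big)^{1/k}dt\le\frac4k.$$

For a good triple put $\omega(z)=\prod(z-z_j)$ and

$$\widetilde Q(z)=Q(z)+\int\frac{Q(z)-Q(\zeta)\,\omega(z)/\omega(\zeta)}{z-\zeta}\,d\mu(\zeta).$$

This polynomial has degree less than $n$, and it interpolates $\psi Q$ at the nodes, with multiplicities. Hence the function $F$ built from $(\alpha,\beta,\widetilde Q)$ gives the algorithm exactly the answers given by $F_0$. The algorithm again returns $x$, and so misses $\alpha$.

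By (3.7) we have $1/\delta_j\le C^n$, and $|\omega(z)/\omega(\zeta)|\le\prod(1+7/\delta_j)\le C^n$ for $|z|=4$ and $\zeta\in[\alpha,\beta]$. Thus the coefficients of $\widetilde Q-Q$, and the numbers $\psi(z_j)-1$, have modulus at most $C^n/k$. Take $k=C_3^n$ with a large integer $C_3$. Then for every good triple

$$\widetilde Q\in\mathcal Q,\qquad\prod_j|\psi(z_j)|^2\ge0.9. \tag{3.8}$$

It remains to compare volumes. Fix $\alpha$ and $\beta$, and consider the divided differences

$$y_j=Q[z_1,\dots,z_j],\qquad\tilde y_j=\widetilde Q[z_1,\dots,z_j].$$

The node $z_j$ is a function of $y_1,\dots,y_{j-1}$. The correspondence between $Q$ and $y$ is a volume-preserving bijection. To see this, write $Q=y_1+(z-z_1)Q_1$, which is a linear change of variables of determinant one, and use Fubini's theorem and induction.

By the Leibniz rule, $\tilde y_j$ equals $\psi(z_j)y_j$ plus a function of $y_1,\dots,y_{j-1}$. (To define the map everywhere, set $\tilde y_j=y_j$ from the first node which lies on the segment.) So $y\mapsto\tilde y$ is a triangular bijection, and by Fubini's theorem it multiplies volume by $\prod|\psi(z_j)|^2$ on the good set. Since $z_j$ is also a function of $\tilde y_1,\dots,\tilde y_{j-1}$, the passage from $\tilde y$ to $\widetilde Q$ is again a volume-preserving bijection.

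By (3.8), the algorithm misses $\alpha$ with probability at least $0.9\cdot0.89>\frac12$. Finally, $\deg F\le s+kn\le C_0^n$. ■

**Theorem 3.2**

Let $L$ be sufficiently large. A deterministic algorithm which is correct on $\mathcal A(\theta,L)$ needs at least $cL$ evaluations. A randomized algorithm which is correct with probability at least $\frac34$ for each function of this class needs at least $c\log L$ evaluations.

**Proof**

A polynomial of degree at most $L$ satisfies (2.8). The second assertion therefore follows by applying Lemma 3.2 to $F(2z)$.

For the first, run the algorithm on the constant function $1$. Let $z_1,\dots,z_n$ be its nodes and $x$ its output, and put $z_0=0$. An output with $|x|\ge2$ is never correct, and in that case we replace $x$ by $0$ in the construction.

By averaging $\sum\log|\alpha-z_j|$ we find $\alpha$ with $|\alpha|\le\frac12$, $|\alpha-x|\ge\frac14$ and $\prod_{j=0}^n|\alpha-z_j|\ge c^{n+1}$. Put

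$$F(z)=1-\Big(\frac{z-x}{\alpha-x}\Big)^{r}\prod_{j=0}^n\frac{z-z_j}{\alpha-z_j}.$$

For a suitable $r\le C(n+1)$ this function has no zero in $|z-x|\le\frac18$. It gives the same answers as the constant $1$. Also $F(\alpha)=0$, $F(0)=1$ and $\deg F\le C(n+1)$. So the algorithm fails on $\mathcal A(\theta,L)$ if $C(n+1)\le L$. ■

### Case (ii)

Fix $\rho>0$, $\tau>0$, $M>1$ and $0<\epsilon\le1$. Constants now depend on these four numbers. We consider entire functions $F$ which have a simple zero $\alpha$ such that

$$|F'(\alpha)^{-1}F(z)|\le M\,|z-\alpha|\,\exp(\tau|z-\alpha|^\rho),\qquad\forall z\in\mathbb C. \tag{3.9}$$

Up to changes of $\tau$ and $M$, this is the growth condition of Traub and Woźniakowski [76] for $F/F'(\alpha)$. We place the starting point at the origin.

**Definition 3.2**

An algorithm *attains the radius* $\Gamma$ if, for every $F$ which satisfies (3.9) with some $|\alpha|\le\Gamma$, it returns a point within $\epsilon$ of a zero $\zeta$ of $F$ with $|\zeta|\le2\Gamma$. A randomized algorithm must do so with probability at least $\frac34$ for each $F$. The algorithm may depend on $\Gamma,\rho,\tau,M$ and $\epsilon$.

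The *optimal radii* $\Gamma_n^{\rm det}$ and $\Gamma_n^{\rm ran}$ are the suprema of the radii attained with $n$ evaluations by deterministic and by randomized algorithms, respectively. ■

**Remark 3.3**

This differs in two ways from the radius of convergence of $I_n$. First, $n$ counts all evaluations, not those of one step. Second, zeros other than $\alpha$ are accepted. Some allowance of this kind is needed, since all zeros of $e^z-1$ satisfy (3.9) with the same constants. ■

We record three elementary facts.

By (3.9) and Cauchy's estimates there is a constant $0<\delta_0\le1$ such that

$$|F(z)|\ge\tfrac12|F'(\alpha)|\,|z-\alpha|,\qquad\Big|\frac{F'(z)}{F(z)}-\frac1{z-\alpha}\Big|\le C\qquad\text{for }|z-\alpha|\le\delta_0. \tag{3.10}$$

If $\Gamma\ge1$ and $|\alpha|\le\Gamma$, the disk $|z|\le\Gamma$ contains a point at distance $\delta_0$ from $\alpha$. Thus (3.9) and (3.10) give

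$$F(2\Gamma z)\in\mathcal A(\tfrac12,\,C\Gamma^\rho). \tag{3.11}$$

Finally, let $\rho_1=\min(\rho,1)$. Since $\log(1+u)\le u^{\rho_1}/\rho_1$ and $t^{\rho_1}\le1+t^\rho$,

$$(1+t/D)^d\le Me^{\tau t^\rho}\quad\text{for all }t\ge0,\qquad\text{provided }d\le cD^{\rho_1}. \tag{3.12}$$

We can now prove the main theorem.

**Theorem 3.3**

For all sufficiently large $n$,

$$e^{cn}\le\Gamma_n^{\rm ran}\le e^{Cn}. \tag{3.13}$$

**Proof**

Let $\Gamma\ge4$. By (3.11), Theorem 3.1 with accuracy $\epsilon/(2\Gamma)$ attains the radius $\Gamma$ with $C\log\Gamma$ evaluations. This proves the left inequality.

For the right inequality take $F(z/\Gamma)$, with $F$ from Lemma 3.2. Its only zero in $|z|\le2\Gamma$ is $\Gamma\alpha$, and the other zeros are at distance at least $2\Gamma$ from it. Factoring the polynomial and using (3.12), we see that (3.9) holds whenever $C_0^n\le c\Gamma^{\rho_1}$. By Lemma 3.2 no such $\Gamma\ge4$ is attained with $n$ evaluations. ■

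**Theorem 3.4**

Let $\sigma=\min(\rho,2)$. For all sufficiently large $n$,

$$c\,n^{1/\sigma}\le\Gamma_n^{\rm det}\le C\,n^{1/\sigma}. \tag{3.14}$$

**Proof**

Let $\Gamma$ be large. We show that $C\Gamma^\rho$ evaluations suffice, that $C\Gamma^2$ evaluations suffice, and that $c\Gamma^\sigma$ evaluations do not.

*The bound $C\Gamma^\rho$.* This is essentially one step of $I_n$, with a rule for choosing the zero. Let $w$ be the Taylor polynomial of degree $n-1$ at the origin, and let $r=\min(\epsilon,\delta_0)$. For $n\ge C\Gamma^\rho$, Cauchy's estimates on $|z|=4\Gamma$ give

$$|F-w|\le\tfrac1{10}r|F'(\alpha)|\qquad\text{in }|z|\le2\Gamma.$$

Consider the points $x$, $|x|\le\Gamma$, such that $w$ has a zero in $|z-x|<r$. Return one for which $\min_{|z-x|=r}|w|$ is at least half of its supremum over these points.

By (3.10) and Rouché's theorem, $\alpha$ is among the points considered, and its minimum is at least $\frac25r|F'(\alpha)|$. So the minimum for the output is at least $\frac15r|F'(\alpha)|$. By Rouché's theorem the output is within $r$ of a zero of $F$.

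*The bound $C\Gamma^2$.* Let $g=F'/F$ and let $h_0$ be a small constant. Compute $W(x,h_0)$ for all $x\in h_0\mathbb Z[i]$ with $|x|\le\Gamma+1$. For the grid point nearest to $\alpha$, (2.3) and (3.10) give

$$2^mE(x,h_0)\ge\frac1{(m+1)h_0}-C\ge1.$$

Start the residual iteration at a grid point with the largest $W$, so that $W_0\ge c$.

Let $d(z)$ be the distance from $z$ to the zeros of modulus at most $2\Gamma$. By (3.11) and Lemma 2.2, $|g(z)|\le C_4\Gamma^\rho$ if $|z|\le\frac32\Gamma$ and $d(z)\ge\epsilon/2$. If a larger value is met, on the grid or later, return the point at which it occurs. Until then $c4^k\le W_k\le C\Gamma^\rho h_k^{-\kappa}$, and $\kappa\ge2\rho$ gives

$$h_k\le C\Gamma^{1/2}4^{-k/\kappa}.$$

By induction all points used lie in $|z|\le\Gamma+C\Gamma^{1/2}\le\frac32\Gamma-1$, so the stopping rule is valid.

For $k\ge C\log\Gamma$ we have $12mh_k\le\epsilon$. If $d(x_k)>\epsilon$, then (2.4) gives $W_k\le C\Gamma^\rho$. Since $W_k\ge c4^k$, we must have $d(x_k)\le\epsilon$ after $C\log\Gamma$ steps. The total cost is at most $C\Gamma^2$.

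*The lower bound on the cost.* Let $\delta>0$ be a small constant, and let $n=\lfloor c\Gamma^\sigma\rfloor$, where $c$ is small in terms of $\delta$. Run the algorithm on the constant function $1$, and append its output $x$ to the list of nodes $n$ times. This gives $z_1,\dots,z_{2n}$. We shall find a point $|\alpha|\le\Gamma$ and an entire function $P$ which vanishes at the points $w_j=z_j-\alpha$, with multiplicities, and satisfies

$$P(0)=1,\qquad\log|P(u)|\le\delta|u|^\sigma. \tag{3.15}$$

Take $P(u)=\prod e(u/w_j)$, where $e(t)=1-t$ for $\sigma\le1$ and $e(t)=(1-t)\exp t$ for $\sigma>1$.

If $\sigma<2$, then $\log|e(t)|\le C|t|^\sigma$. The mean of $\sum|w_j|^{-\sigma}$ over $|\alpha|\le\Gamma$ is at most $Cn\Gamma^{-\sigma}$. This gives (3.15) for some $\alpha$.

If $\sigma=2$, we use the weak type $(1,1)$ inequalities for the Hardy–Littlewood maximal function and for the maximal truncated singular integral with kernel $z^{-2}$; see Stein [70, Chapters I and II]. They extend to sums of point masses by smoothing. They show that, for any $\delta'>0$ and all $\alpha$ outside a set of area at most $Cn/\delta'$,

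$$\#\{j:|w_j|\le t\}\le\delta't^2,\qquad\Big|\sum_{|w_j|>t}w_j^{-2}\Big|\le\delta',\qquad\forall t>0.$$

For small $c$ there is such an $\alpha$ in $|\alpha|\le\Gamma$. Splitting the product at $|w_j|=2|u|$ we get

$$\log|P(u)|\le2\sum_{|w_j|\le2|u|}\Big|\frac u{w_j}\Big|+\frac{|u|^2}2\Big|\sum_{|w_j|>2|u|}w_j^{-2}\Big|+C\sum_{|w_j|>2|u|}\Big|\frac u{w_j}\Big|^3\le C\delta'|u|^2.$$

With $\delta'=\delta/C$ this is (3.15).

Now define

$$F(\alpha+u)=1-(1-u)P(u).$$

This function gives the same answers as the constant $1$, and $F(\alpha+u)/u=P(u)-(P(u)-1)/u$.

As $\delta\to0$, the functions satisfying (3.15) tend to $1$ uniformly on compact sets, by the theorems of Montel and Liouville. Hence so does $F(\alpha+u)/u$, and in particular $F'(\alpha)\to1$. For $|u|\ge1$ we also have $|F(\alpha+u)/u|\le3\exp(\delta|u|^\rho)$. Since $M>1$, condition (3.9) holds if $\delta$ is a sufficiently small constant.

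If $|x|>3\Gamma$ the output is incorrect. Otherwise $1-F$ has a zero of order at least $n$ at $x$, and Schwarz's lemma in the disk $|z-x|\le\Gamma$ gives

$$|1-F(z)|\le6\Gamma\exp(\delta(5\Gamma)^\sigma)\,\Gamma^{-n}<1\qquad\text{for }|z-x|\le\epsilon.$$

Thus $F$ has no zero within $\epsilon$ of the output. ■

**Remark 3.4**

The last argument applies even if every zero in the plane is accepted. The upper bound in (3.13), on the other hand, uses the requirement $|\zeta|\le2\Gamma$. Whether it holds without that requirement is open. So is the existence of $\lim n^{-1}\log\Gamma_n^{\rm ran}$. ■

## 4. REAL EQUATIONS AND SYSTEMS

Let $F:\mathbb C^N\to\mathbb C^N$ be entire, with $N<\infty$, and read (3.9) and Definition 3.2 with Euclidean norms. In the *real problem*, $F$ maps $\mathbb R^N$ into itself and both $\alpha$ and $\zeta$ must be real. One evaluation now gives any one partial derivative of $F$, of any order, at any point of $\mathbb C^N$. Constants may also depend on $N$.

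**Theorem 4.1**

For the real problem with $N\ge1$, and for the complex problem with $N\ge2$,

$$\Gamma_n^{\rm ran}\le C\,n^{12+2/\rho_1},\qquad\rho_1=\min(\rho,1). \tag{4.1}$$

**Proof**

Let $n$ be large, $d=n^2$ and $\Gamma\ge Cd^{6+1/\rho_1}$. It suffices to treat one real equation and two complex equations, since further coordinates can be mapped identically.

Let $\xi_1,\dots,\xi_d$ be real or complex, according to the problem, with independent centered Gaussian real coordinates of variance $(\log d)^{-2}$. For a hidden index $k$ put

$$P(u)=2\ell_k(u)+\sum_j\xi_j\ell_j(u),$$

where the polynomials $\ell_j$ are given below. With probability $1-o(1)$ all $|\xi_j|\le\frac1{10}$, and we assume this when describing the zeros.

*Two complex equations.* Let $\ell_j$ be the Lagrange polynomials for the $d$th roots of unity $u_j$, and let $k$ be uniformly distributed. Put

$$\Phi(u,v)=(u^d-1,\ 1-vP(u)),\qquad F(x)=\Phi(2x/\Gamma).$$

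The zero $a=(u_k,1/(2+\xi_k))$ of $\Phi$ has norm at most $2$. Every other zero has norm at least $10$. The Jacobian at $a$ is triangular, with diagonal entries of moduli $d$ and $|2+\xi_k|$ and with off-diagonal entry $O(d^2)$.

*One real equation.* Let $u_j$ be the zeros of the Chebyshev polynomial $T_d$, and take the Hermite–Fejér polynomials

$$\ell_j(u)=(1-uu_j)\Big(\frac{T_d(u)}{d(u-u_j)}\Big)^2.$$

They are non-negative on $[-1,1]$, they sum to one, and $\ell_j(u_j)=1$. Let $k$ be uniformly distributed among the indices with $|u_k|\le\frac14$, and let $y$ be uniform in $[\frac12,1]$. Put

$$\Phi=P-y,\qquad F(x)=\Phi(x/(2\Gamma)).$$

The function $\Phi$ changes sign on $[-1,1]$, and all its zeros in this interval are within $4/d$ of $u_k$. Let $a$ be one of them. The values which $P$ takes at points of $[-1,1]$ where $|P'|\le\frac1{100}$ form a set of measure at most $\frac1{50}$. Hence $|\Phi'(a)|>\frac1{100}$ with probability at least $0.96$.

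*The growth condition.* In both cases, with probability at least $0.96-o(1)$, the map $\Phi$ has the following properties. Its degree is at most $2d$, it is bounded by $Cd$ on the complex ball of radius $d^{-2}$ about $a$, and $\|\Phi'(a)^{-1}\|\le Cd$. In the real case the bound on the ball is Bernstein's estimate for a polynomial bounded on $[-1,1]$. For $\|x-a\|=t$, Cauchy's estimates give

$$\|\Phi'(a)^{-1}\Phi(x)\|\le t+\sum_{j=2}^{2d}Cd^2(d^2t)^j\le t\,(1+Cd^6t)^{2d}.$$

By (3.12), $F$ satisfies (3.9) at a zero of norm at most $\Gamma$.

*The information bound.* We use an argument which is standard in adaptive sensing; compare Arias-Castro, Candès and Davenport [13]. Fix a deterministic algorithm and reveal $y$ to it. Its answers are determined by $2n$ adaptively chosen real linear functionals of the coefficients of $P$ with respect to the $\ell_j$. We may take these functionals $b_1,\dots,b_{2n}$ to be orthonormal.

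Let $\Pi_k$ be the distribution of their values, and let $\Pi_0$ be the distribution when the term $2\ell_k$ is omitted. The chain rule for relative entropy gives

$$D(\Pi_0\,\|\,\Pi_k)=2(\log d)^2\;\mathbb E_0\sum_{j=1}^{2n}b_j(k)^2,$$

where $b_j(k)$ is the component of $b_j$ along the shifted real coordinate. The sum over $k$ is at most $4n(\log d)^2$, and there are at least $cd$ possible indices. By Pinsker's inequality the mean total variation distance between $\Pi_k$ and $\Pi_0$ is $o(1)$.

A correct output determines $u_k$ to within $C/d$, so a given output is compatible with at most $C$ indices. Under $\Pi_0$ the output is independent of $k$. Therefore the probability that $F$ has the properties above and the output is correct is $o(1)$.

By Fubini's theorem the same holds for randomized algorithms. An algorithm attaining the radius $\Gamma$ would make this probability at least $\frac34(0.96-o(1))$, a contradiction. ■

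The exponent in (4.1) is not claimed to be sharp. Its best value is open.

## REFERENCES

Arias-Castro, Candès and Davenport [13] Arias-Castro, E., Candès, E. J. and Davenport, M. A., "On the Fundamental Limits of Adaptive Sensing," *IEEE Trans. Inform. Theory*, 59 (2013), 472–481.

Austin, Kravanja and Trefethen [14] Austin, A. P., Kravanja, P. and Trefethen, L. N., "Numerical Algorithms Based on Analytic Function Values at Roots of Unity," *SIAM J. Numer. Anal.*, 52 (2014), 1795–1821.

Campanato [64] Campanato, S., "Proprietà di una famiglia di spazi funzionali," *Ann. Scuola Norm. Sup. Pisa*, 18 (1964), 137–160.

Delves and Lyness [67] Delves, L. M. and Lyness, J. N., "A Numerical Method for Locating the Zeros of an Analytic Function," *Math. Comp.*, 21 (1967), 543–560.

Louis and Vempala [16] Louis, A. and Vempala, S. S., "Accelerated Newton Iteration: Roots of Black Box Polynomials and Matrix Eigenvalues," FOCS 2016; arXiv:1511.03186.

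McMullen [87] McMullen, C., "Families of Rational Maps and Iterative Root-Finding Algorithms," *Ann. of Math.*, 125 (1987), 467–493.

Pan [22] Pan, V. Y., "New Progress in Classic Area: Polynomial Root-squaring and Root-finding," arXiv:2206.01727, 2022.

Pan [23] Pan, V. Y., "Good News for Polynomial Root-finding," arXiv:2301.11268, 2023; also listed as "Fast Approximation of Polynomial Zeros and Matrix Eigenvalues."

Shub and Smale [86] Shub, M. and Smale, S., "On the Existence of Generally Convergent Algorithms," *J. Complexity*, 2 (1986), 2–11.

Stein [70] Stein, E. M., *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

Traub and Woźniakowski [76] Traub, J. F. and Woźniakowski, H., "Optimal Radius of Convergence of Interpolatory Iterations for Operator Equations," Dept. of Computer Science Report, Carnegie-Mellon University, 1976.

Wasilkowski [80] Wasilkowski, G. W., "Can Any Stationary Iteration Using Linear Information Be Globally Convergent?" *J. ACM*, 27 (1980), 263–269.
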